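# Random Gap Inequalities for the Cut Polytope

Claude

*Autonomous unpublished manuscript*

Each sequence $b$ of $n$ positive integers gives a gap inequality for the cut polytope, whose roots are the optimal solutions of the partition problem for $b$. We ask which face this inequality defines when the entries of $b$ are independent and uniform in $\{1,\dots,M\}$. For every $M=M(n)\ge 2$, we show that with probability $1-O(n^{-1/10})$ the face is as large as the number of roots and the parity of $\sum b_i$ allow. It is a simplex, or else a facet (odd sum), or else a face of codimension $n$ (even sum).

With the same probability, the face is a facet iff the sum is odd and $\|b\|_2\le\sqrt{2/\pi}\,2^n/\binom n2$. Facets therefore have a sharp threshold at $M\sim\sqrt{24/\pi}\,2^nn^{-5/2}$, with a Gaussian window of relative width $n^{-1/2}$. We deduce that the gap inequalities define $2^{n^2-\Theta(n\log n)}$ facets.

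## 1. Introduction

Let $n\ge3$, $N:=\binom n2$ and $\Omega:=\{\pm1\}^n$. For $b\in\mathbb Z^n$, write $\sigma(b):=\sum_ib_i$, and let $\gamma(b):=\min_{z\in\Omega}|b\cdot z|$ be the *gap* of $b$. Laurent and Poljak [10] introduced the *gap inequality*

$$\sum_{1\le i<j\le n}b_ib_jx_{ij}\le\frac{\sigma(b)^2-\gamma(b)^2}{4},\tag{1.1}$$

which is valid for the cut polytope $\mathrm{CUT}_n\subseteq\mathbb R^N$. The cuts satisfying (1.1) with equality are its *roots*. They are the partitions of $b$ into two parts whose sums are as close as possible. We denote by $R(b)$ the number of roots and by $F(b)$ their convex hull, which is a face of $\mathrm{CUT}_n$. Up to a permutation of signs called switching, and up to zero entries, it suffices to consider positive sequences [10, Lemma 2.9].

The main problem raised in [10] is to decide for which $b$ the face $F(b)$ is a facet. It is conjectured there that this forces $\gamma(b)=1$, and the conjecture is proved for sequences taking two values. The inequalities with gap 1 are the switchings of the hypermetric inequalities. Large families of hypermetric facets are described in [5] and [6, Chapter 28]; they come from sequences of a special shape, typically with many entries equal to $\pm1$. Complexity questions are studied in [8].

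The partition problem, on the other hand, is well understood for random sequences. Let $b$ be uniform in $\{1,\dots,M\}^n$. Borgs, Chayes and Pittel [4] proved that the probability of $\gamma(b)\le1$ falls from 1 to 0 as $M$ passes the order $2^n/\sqrt n$. This suggests the following question, which we have not found in the literature.

**Question 1.2.** What is the face $F(b)$ for a random sequence $b$? In particular, for which $M$ is it a facet?

There are two evident restrictions. One is $\dim F(b)\le R(b)-1$. The other is $\dim F(b)\le N-n$ when the gap is zero. We show that, for almost all sequences, there are no others. Throughout, $\|b\|$ is the Euclidean norm.

**Theorem 1.3.** *Let $M\ge2$ and let $b$ be uniform in $\{1,\dots,M\}^n$. With probability $1-O(n^{-1/10})$, uniformly in $M$, the following three assertions hold.*

(i) *The dimension of the face is*
$$\dim F(b)=\begin{cases}\min\{R(b),\,N\}-1&\text{if }\sigma(b)\text{ is odd},\\ \min\{R(b),\,N-n+1\}-1&\text{if }\sigma(b)\text{ is even}.\end{cases}$$

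(ii) *$F(b)$ is a facet iff $\sigma(b)$ is odd and*
$$\|b\|\le\sqrt{\frac2\pi}\;\frac{2^n}{N}.\tag{1.4}$$

(iii) *If $F(b)$ is a facet, then $\gamma(b)=1$.*

Thus the facet property can almost always be read off from a parity and a norm, without finding a single root. By (iii), the conjecture of [10] holds for almost all sequences in each box $\{1,\dots,M\}^n$; we make no claim about the exceptional ones. Set
$$M^*:=\sqrt{24/\pi}\;2^nn^{-5/2},$$
and let $\Phi$ be the standard normal distribution function.

**Corollary 1.5.** *Let $M=M^*(1+t_n/\sqrt n)\ge2$, where $t_n\to t\in[-\infty,\infty]$. For $b$ uniform in $\{1,\dots,M\}^n$, the probability that $F(b)$ is a facet tends to $\frac12\Phi(-\sqrt5\,t)$.*

**Corollary 1.6.** *The number $f_n$ of facets of $\mathrm{CUT}_n$ defined by gap inequalities, with $b$ ranging over $\mathbb Z^n$, satisfies*
$$n^2-\tfrac52\,n\log_2n-O(1)\le\log_2f_n\le n^2-2n\log_2n+O(n).$$

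The closest earlier results concern either few partitions or independent cuts. Borgs, Chayes, Mertens and Nair [3] show, for continuous weights, that a fixed number of nearly optimal partitions are asymptotically uncorrelated. Luh [11] shows that $N+1$ independent uniform cuts are affinely independent with high probability. Here we must control about $n^2/2$ roots at once, and they are far from independent. Indeed, when the gap is 1, any $n$ linearly independent solutions of $b\cdot z=1$ determine $b$, and hence all the other roots.

Our approach is to show that any $n^{0.98}$ roots behave like independent points of a slab around the hyperplane $b\cdot z=0$. For independent points we prove a lower bound on a smallest singular value. This bound is large enough to be detected by a polynomial of degree $n^{0.98}$, so it carries over to the roots. Several tools are borrowed: Odlyzko's argument on spans of sign vectors [13], a resolvent identity from [2], the small ball method [9], the distance method of Rudelson and Vershynin [14], and Chebyshev polynomials at the edge of a spectrum, as in [7].

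The paper is arranged as follows. Section 2 translates the problem into one about quadratic polynomials. Section 3 studies the slab, and Section 4 gives rank conditions for independent points in it. Section 5 compares the roots with such points. The results above are proved in Section 6.

## 2. Preliminaries

**Roots and polynomials.** The vectors $z,-z\in\Omega$ give the same cut $x_{ij}=(1-z_iz_j)/2$, on which the left-hand side of (1.1) equals $(\sigma(b)^2-(b\cdot z)^2)/4$. Hence every root is represented by a vector $z$ with $b\cdot z=\gamma(b)$.

Write $z_S:=\prod_{i\in S}z_i$. Let $\mathcal P$ be the span of the $z_S$ with $|S|\le2$, and let $\mathcal P_0$ be the span of those with $|S|\in\{0,2\}$. The members of $\mathcal P_0$ are the affine functions of the cut $x$, and $\dim\mathcal P_0=N+1$.

**Lemma 2.1.** *Let $b$ have positive entries, and let $\mathcal R$ contain one vector $z$ with $b\cdot z=\gamma(b)$ for each root. The restrictions of $\mathcal P_0$ to $\mathcal R$ form a space of dimension $\dim F(b)+1$. Moreover:*

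(i) *if $\gamma(b)>0$, this dimension is at most $N$, and $\mathcal P$ has the same restrictions as $\mathcal P_0$;*

(ii) *if $\gamma(b)=0$, this dimension is at most $N-n+1$.*

*Proof.* The first assertion is immediate. In case (i), the nonzero polynomial $(b\cdot z)^2-\gamma(b)^2$ vanishes on $\mathcal R$, and $a\cdot z$ agrees on $\mathcal R$ with $(a\cdot z)(b\cdot z)/\gamma(b)$. In case (ii), all the polynomials $(a\cdot z)(b\cdot z)$ vanish on $\mathcal R$. They form a space of dimension $n$, since $a_i/b_i+a_j/b_j=0$ for all $i\ne j$ implies $a=0$. □

For $f=\sum_S\hat f(S)z_S$, let $\|f\|$ be the norm of $f$ in $L_2$ of the uniform measure on $\Omega$, so that $\|f\|^2=\sum_S\hat f(S)^2$. We use Bonami's inequality [12, Chapter 9]: for the uniform measure,
$$\|f\|_{L_p}\le(p-1)^{d/2}\|f\|\qquad(\deg f\le d,\ p\ge2).\tag{2.2}$$

**Conventions.** From now on $n$ is large and $b$ is uniform in $\{1,\dots,M\}^n$. The letters $C,c$ denote positive absolute constants, and all estimates are uniform in $M$. Until the proof of Theorem 1.3 we assume that $2\le M\le2^{3n}$. Set
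$$\eta:=\tfrac1{100},\quad W:=\lceil M2^{-\eta n}\rceil,\quad m:=\lceil n^{1.4}\rceil,\quad \tau:=n^{0.08},\quad k:=\lceil n^{0.98}\rceil.$$
We shall often use that $n^{O(k)}=e^{o(n)}$.

**Cells.** For an integer $t$, set $\bar t:=\lceil nt/M\rceil$. The vector $\bar b:=(\bar b_1,\dots,\bar b_n)$ is called the *cell* of $b$.

Consider the polynomials $a_0+z^TAz$, where $A$ is symmetric with zero diagonal and $A\bar b=0$. They form a space of dimension at least $N-n+1$. For each cell, fix a subspace $U_0$ of exactly this dimension, and set
$$U_1:=U_0\oplus\{a\cdot z: a\cdot\bar b=0\}.$$
Then $\dim U_1=N$, and both spaces depend on $b$ only through its cell.

Let $U$ be one of $U_0,U_1$. For $z\in\Omega$, define $y(z)\in U$ by $\langle y(z),f\rangle=f(z)$ for all $f\in U$. It is the orthogonal projection onto $U$ of the vector $(z_S)_{|S|\le2}$, so $\|y(z)\|\le n$.

**Lemma 2.3.** *Let $B$ be a symmetric operator on $U$. The polynomial $\xi(z):=\langle y(z),By(z)\rangle$ has degree at most 4 and satisfies $\|\xi-\operatorname{tr}B\|^2\le2n\|B\|_F^2$.*

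*Proof.* Extend $B$ by zero to $\mathcal P$. Then $\xi=\sum_{S,T}B_{ST}z_{S\triangle T}$, with constant term $\operatorname{tr}B$. A nonempty set equals $S\triangle T$ for at most $2n$ ordered pairs with $|S|,|T|\le2$. Now apply the Cauchy–Schwarz inequality to each coefficient. □

We also need the following case of a result of Adamczak, Litvak, Pajor and Tomczak-Jaegermann.

**Theorem 2.4** [1, Theorem 1]. *Let $D\le r$ and $\psi\ge1$. Let $y_1,\dots,y_r$ be independent random vectors in $\mathbb R^D$ such that $\|y_i\|\le2\sqrt D$ and $\mathbb E\exp(|\langle y_i,f\rangle|/\psi)\le2$ for all unit vectors $f$. With probability at least $1-2e^{-c\sqrt D}$,*
$$\sup_{\|f\|=1}\Big|\frac1r\sum_{i=1}^r\big(\langle y_i,f\rangle^2-\mathbb E\langle y_i,f\rangle^2\big)\Big|\le C(\psi+2)^2\sqrt{D/r}.$$

## 3. Slab Conditions

Let $\varepsilon\in\{0,1\}$ be the parity of $\sigma(b)$, which is also the parity of $b\cdot z$ for every $z\in\Omega$. Set
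$$L(b):=\{z\in\Omega:0\le b\cdot z<2W\},\qquad\omega(b):=\frac{|L(b)|}W,\qquad\nu(b):=\sqrt{\frac2\pi}\,\frac{2^n}{\|b\|}.$$
On the slab $L(b)$, the form $b\cdot z$ takes its values in $I_\varepsilon:=\{\varepsilon,\varepsilon+2,\dots,\varepsilon+2(W-1)\}$. Note that (1.4) reads $\nu(b)\ge N$.

Fourier inversion gives
$$\frac1W\sum_{z\in L(b)}z_S=\frac{2^n}\pi\int_{-\pi/2}^{\pi/2}\kappa(\theta)\varphi_S(\theta)\,d\theta,\tag{3.1}$$
where
$$\kappa(\theta):=\frac1W\sum_{s\in I_\varepsilon}e^{-is\theta},\qquad\varphi_S(\theta):=\prod_{j\in S}i\sin(b_j\theta)\prod_{j\notin S}\cos(b_j\theta).$$
The modulus $|\kappa|$ does not depend on $b$, and $|\kappa(\theta)|\le\min\{1,\pi/(2W|\theta|)\}$. Set
$$\Psi(\theta):=\Big(\sum_S4^{-|S|}|\varphi_S(\theta)|^2\Big)^{1/2}=\prod_{j=1}^n\big(1-\tfrac34\sin^2(b_j\theta)\big)^{1/2}.$$
We call $b$ *regular* if
$$\|b\|\ge\tfrac12M\sqrt n\qquad\text{and}\qquad\int_{1/M\le|\theta|\le\pi/2}|\kappa|\,\Psi\,d\theta\le\frac{2^{-\eta n}}M.\tag{3.2}$$

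**Lemma 3.3.** *The sequence $b$ is regular with probability at least $1-e^{-cn}$.*

*Proof.* For the first condition, use $\mathbb Eb_1^2\ge M^2/3$ and Hoeffding's inequality.

For the second, we claim that $\mathbb E\sin^2(b_1\theta)\ge1/10$ when $1/M\le|\theta|\le\pi/2$. If $|\theta|\ge2/M$, then $|\sum_{j=1}^M\cos2j\theta|\le1/|\sin\theta|\le\pi M/4$, so the expectation is at least $\frac12-\frac\pi8$. If $|\theta|\le2/M$, then $b_1|\theta|\in[\frac12,2]$ with probability at least $\frac12$, so the expectation is at least $\frac12\sin^2\frac12$. This proves the claim.

By Jensen's inequality, $\mathbb E\Psi(\theta)\le(37/40)^{n/2}\le2^{-n/20}$ in this range. Also $\int|\kappa|\le C(1+\log W)/W\le Cn2^{\eta n}/M$. Markov's inequality finishes the proof. □

Let $\mu$ be the uniform probability measure on $L(b)$.

**Proposition 3.4.** *Let $b$ be regular. Then:*

(i) *$\omega(b)=\nu(b)(1+O(1/n))$;*

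(ii) *$\|f\|_{L_p(\mu)}\le Cp^{d/2}\|f\|$ for every $f$ of degree at most $d\le4$ and every even $p\ge2$;*

(iii) *$\mathbb E_\mu f^2\ge\frac12\|f\|^2$ for every $f\in U_1$;*

(iv) *for every nonzero positive semidefinite operator $B$ on $U$,*
$$\mu\big\{|\langle y,By\rangle-\operatorname{tr}B|\ge\tfrac12\operatorname{tr}B\big\}\le C\Big(\frac{n\|B\|_F^2}{(\operatorname{tr}B)^2}\Big)^{50}.$$

*Proof.* Set $\beta:=b/\|b\|$, so that $0<\beta_j\le2/\sqrt n$. Write $\beta_S:=\prod_{j\in S}\beta_j$ and $\hat\mu(S):=\mathbb E_\mu z_S$.

(i) We estimate (3.1) for $|S|\le4$. Since $|\varphi_S|\le16\Psi$, the range $|\theta|\ge1/M$ contributes $O(\nu(b)\sqrt n\,2^{-\eta n})$.

In the range $|\theta|\le1/M$, substitute $u=\|b\|\theta$. Using $|b_j\theta|\le1$ and $W\le M$, we have
$$\prod_j\cos(b_j\theta)=e^{-u^2/2}\big(1+O(u^4/n)\big),\qquad\tan(b_j\theta)=\beta_ju\big(1+O(u^2/n)\big),$$
$$\kappa(\theta)=1+O(|u|/\sqrt n),\qquad\operatorname{Re}\kappa(\theta)=1+O(u^2/n).$$
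The range of $u$ contains $[-\sqrt n/2,\sqrt n/2]$. For $S=\emptyset$ only $\operatorname{Re}\kappa$ contributes, and we obtain (i).

For $|S|\le4$, write $\varphi_S=\prod_{j\in S}i\tan(b_j\theta)\prod_j\cos(b_j\theta)$. The same estimates give
$$\hat\mu(S)=h_{|S|}\beta_S+O\big(n^{-(|S|+1)/2}\big),\qquad(h_0,\dots,h_4)=(1,0,-1,0,3).\tag{3.5}$$

(ii) For $|\theta|\le1/M$ we have $\Psi(\theta)\le\exp(-\|b\|^2\theta^2/4)$. By (3.1), (3.2), (i) and Minkowski's inequality,
$$\Big(\sum_S4^{-|S|}\hat\mu(S)^2\Big)^{1/2}\le\frac{2^n}{\pi\,\omega(b)}\int|\kappa|\Psi\le C.$$
As $f^p$ has degree at most $pd$, the Cauchy–Schwarz inequality gives $\mathbb E_\mu f^p\le C2^{pd}\|f^p\|$. Now apply (2.2) with exponent $2p$.

(iii) Let $f=a_0+a\cdot z+z^TAz\in U_1$ with $\|f\|=1$, and set $g:=f^2$. We have $\|\bar b-nb/M\|\le\sqrt n$, while $a\cdot\bar b=0$ and $A\bar b=0$. Hence $|a\cdot\beta|$ and $\|A\beta\|$ are $O(1/n)$.

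By (2.2), $\|g\|\le9$. So the error terms of (3.5) contribute $O(n^{-1/2})$ to $\mathbb E_\mu g=\sum_S\hat g(S)\hat\mu(S)$. The constant term is $\hat g(\emptyset)=1$. Expanding the square gives
$$\sum_{|S|=2}\hat g(S)\beta_S=2a_0\beta^TA\beta+(a\cdot\beta)^2+4\|A\beta\|^2-\sum_i\beta_i^2\big(a_i^2+4(A^2)_{ii}\big),$$
$$\sum_{|S|=4}\hat g(S)\beta_S=(\beta^TA\beta)^2-4\sum_i\beta_i^2(A\beta)_i^2+2\sum_{i,j}A_{ij}^2\beta_i^2\beta_j^2.$$
Both sums are $O(1/n)$. Therefore $\mathbb E_\mu f^2=1+O(n^{-1/2})$.

(iv) Apply (ii), with $p=100$, to the polynomial $\xi-\operatorname{tr}B$ of Lemma 2.3, and use Markov's inequality. □

## 4. Rank Conditions

In this section $b$ is a fixed regular sequence. Let $z^1,z^2,\dots$ be independent samples from $\mu$, and set $y_i:=y(z^i)$. For the first $r$ samples we consider the operator $G:=\sum_{i\le r}y_iy_i^T$ on $U$ and the Gram matrix $\Gamma:=(\langle y_i,y_j\rangle)_{i,j\le r}$. They have the same nonzero eigenvalues.

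**Lemma 4.1.** *There is an absolute constant $C_0\ge10$ with the following property. Set $\Lambda:=C_0n^2$. With probability at least $1-e^{-cn}$, we have $\lambda_{\max}(G)\le\Lambda$ for all $r\le10n^2$.*

*Proof.* By monotonicity we may take $r=10n^2$. Proposition 3.4(ii) with $d=2$ shows that Theorem 2.4 applies, with $D=\dim U$ and $\psi\le C$. It also gives $\mathbb E\langle y_i,f\rangle^2\le C$ for unit $f$. □

### 4.1. More points than dimensions

**Proposition 4.2.** *Let $U\in\{U_0,U_1\}$ and $r\ge N+m$. Then $\lambda_{\min}(G)\ge\tau$ with probability at least $1-n^{-10}$.*

*Proof.* We show that the first $N$ samples leave only few small eigenvalues, and that the next $m$ samples remove them.

Set
$$t:=n^{0.76},\qquad G':=\sum_{i\le N}y_iy_i^T,\qquad\Delta:=t\operatorname{tr}(G'+t)^{-1}.$$
For $i\le N$, let $B_i:=(G'-y_iy_i^T+t)^{-1}$ and $\xi_i:=\langle y_i,B_iy_i\rangle$. The Sherman–Morrison formula gives
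$$\dim U-\Delta=\operatorname{tr}\big(G'(G'+t)^{-1}\big)=\sum_{i\le N}\frac{\xi_i}{1+\xi_i}.$$
Since $\dim U\le N$, it follows that $\Delta\le\sum_{i\le N}1/(1+\xi_i)$.

The operator $B_i$ is independent of $y_i$. It satisfies $\|B_i\|_F^2\le\operatorname{tr}B_i/t$ and $t\operatorname{tr}B_i\ge\Delta$. By Proposition 3.4(iv), the event
$$t\operatorname{tr}B_i\ge n^{1.39}\quad\text{and}\quad\xi_i<\tfrac12\operatorname{tr}B_i$$
has probability $O(n^{-19})$. Assume that it occurs for no $i$. If $\Delta\ge n^{1.39}$, then $\xi_i\ge\Delta/(2t)$ for all $i$. This yields $\Delta^2\le2Nt\le n^{2.76}$, a contradiction. Hence $\Delta<n^{1.39}$.

Let $E$ be the span of the eigenvectors of $G'$ with eigenvalue at most $t$. Then $\dim E\le2\Delta<2n^{1.39}$. Condition on the first $N$ samples, and set
$$|f|_*^2:=\sum_{i=N+1}^{N+m}f(z^i)^2.$$
For a unit vector $f\in U$, Proposition 3.4(ii), (iii) and the Paley–Zygmund inequality give $\mu\{f^2\ge\frac14\}\ge c$. Thus $|f|_*\ge c\sqrt m$ with probability at least $1-e^{-cm}$.

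The unit sphere of $E$ has an $n^{-2}$-net of size at most $(3n^2)^{\dim E}=e^{o(m)}$, and $|f|_*\le n\sqrt m\,\|f\|$ for all $f$. So, outside an event of probability $e^{-cm}$, we have $|f|_*\ge c\sqrt m\,\|f\|$ for all $f\in E$. By Lemma 4.1 we may also assume that $|f|_*\le\sqrt\Lambda\,\|f\|$ for all $f\in U$.

Now write a unit vector of $U$ as $f=f_1+f_2$, with $f_1\in E$ and $f_2\perp E$. If $\|f_2\|\ge n^{-0.34}$, then $\langle f,G'f\rangle\ge tn^{-0.68}=\tau$. Otherwise $|f|_*\ge cn^{0.7}-Cn^{0.66}\ge\sqrt\tau$. In both cases $\langle f,Gf\rangle\ge\tau$. □

### 4.2. Fewer points than dimensions

**Proposition 4.3.** *Let $U=U_0$ and $1\le r\le N-m$. Then $\lambda_{\min}(\Gamma)\ge\tau$ with probability at least $1-n^{-10}$.*

*Proof.* Partition $\{1,\dots,r\}$ into at most $n^{1.31}$ blocks, each of size at most $n^{0.69}$. Fix a block $J$ and condition on the samples outside it. The orthogonal complement in $U_0$ of $\{y_i:i\notin J\}$ has dimension at least $m-n+1$. Let $B_J$ be the orthogonal projection onto a subspace of this complement of dimension $m':=\lfloor m/2\rfloor$.

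For $i\in J$, Proposition 3.4(iv) gives $m'/2\le\|B_Jy_i\|^2\le m$ with probability $1-O(n^{-20})$. Next let $j\in J\setminus\{i\}$, and condition on a value of $y_j$ with $\|B_Jy_j\|^2\le m$. Proposition 3.4(ii), applied to $f=B_Jy_j$, gives
$$|\langle B_Jy_i,B_Jy_j\rangle|\le n^{0.005}\sqrt m$$
with probability at least $1-2\exp(-cn^{0.005})$.

With probability at least $1-n^{-10}$, these bounds hold in all blocks. By Gershgorin's theorem, the Gram matrix of $(B_Jy_i)_{i\in J}$ then has least eigenvalue at least $m'/2-n^{0.695}\sqrt m\ge m/5$.

Given a unit vector $\alpha\in\mathbb R^r$, choose a block with $\sum_{i\in J}\alpha_i^2\ge n^{-1.31}$. Then
$$\Big\|\sum_{i\le r}\alpha_iy_i\Big\|^2\ge\Big\|\sum_{i\in J}\alpha_iB_Jy_i\Big\|^2\ge\frac m5\,n^{-1.31}\ge\tau.\qquad\square$$

## 5. Comparison with Independent Points

### 5.1. Linear dependencies of sign vectors

We identify a tuple $(z^1,\dots,z^j)\in\Omega^j$ with the $j\times n$ matrix $X$ having these rows. Call $X$ *generic* if both of the following hold:

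- the lattice generated by its first $n':=\lfloor n/2\rfloor$ columns contains $2\mathbb Z^j$;
- its remaining columns have rank $j$.

We use repeatedly that an $i$-dimensional subspace, over any field, contains at most $2^i$ vectors with entries in a given two-element set. Part (ii) below is a crude form of a theorem of Odlyzko [13].

**Lemma 5.1.** *Let $1\le j\le4k$ and let $X$ be uniform in $\Omega^j$.*

(i) *$X$ is generic with probability at least $1-e^{o(n)}2^{-n/2}$.*

(ii) *The probability that $X$ has rank $j$ and that its row space contains a vector of $\Omega$ other than $\pm z^1,\dots,\pm z^j$ is at most $e^{o(n)}(3/4)^n$.*

*Proof.* (i) Exposing the rows one at a time shows that the last $n-n'$ columns have rank less than $j$ with probability at most $2^{j-n/2}$.

Subtract the first column from the columns $2,\dots,n'$ and divide by 2. After changing the signs of some rows, we obtain a uniform $j\times(n'-1)$ matrix with entries in $\{0,1\}$. It suffices that its columns generate $\mathbb Z^j$. If they do not, then the matrix has rank less than $j$ modulo some prime $p\le\max\{2,j!\}$, because its $j\times j$ minors have absolute value at most $j!$. For each $p$ this has probability at most $2^{j-n'+1}$. Sum over $p$.

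(ii) Choose $j$ linearly independent columns, and choose the values of the additional vector on them. There are at most $n^j2^j$ choices. Given the entries of these columns, the choice determines the coefficients $a\in\mathbb R^j$ of the linear combination, and $a$ has at least two nonzero entries.

Every other column $\zeta$ must satisfy $a\cdot\zeta=\pm1$. As the signs of $\zeta$ at two nonzero entries of $a$ vary, $a\cdot\zeta$ takes at least three values. So each of these $n-j$ independent conditions has probability at most $3/4$. □

If $X$ has rank $j$, then conditioning on all but $j$ suitable entries of $b$ shows that $\Pr(Xb=s)\le M^{-j}$ for every $s$. For generic $X$, this probability hardly depends on $s$, even if the cell is prescribed.

**Lemma 5.2.** *Let $j\le4k$, let $X\in\Omega^j$ be generic, and let $s,s'\in I_\varepsilon^j$, where $\varepsilon\in\{0,1\}$. For every function $q$ of the cell with $|q|\le1$,*
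$$\big|\mathbb E\big[q(\bar b)\,(\mathbf 1_{Xb=s}-\mathbf 1_{Xb=s'})\big]\big|\le e^{o(n)}\,2^{-\eta n}M^{-j}.$$

*Proof.* We may assume that $s\ne s'$. Since $s'-s\in2\mathbb Z^j$, there is $w\in\mathbb Z^n$, supported on the first $n'$ coordinates, with $Xw=s'-s$.

Choose $j$ of the first $n'$ columns with nonzero determinant $\delta$; then $|\delta|\le j!$. By Cramer's rule, $\delta$ times any column is an integer combination of the chosen ones. Hence we may assume that $|w_l|\le j!$ for the other columns. Cramer's rule then bounds the remaining entries of $w$ by $j!(\|s'-s\|_\infty+n\,j!)$. As $\|s'-s\|_\infty\le2(W-1)\le2M2^{-\eta n}$, we obtain
$$\|w\|_1\le e^{o(n)}M2^{-\eta n}.$$

The map $b\mapsto b+w$ is a cell-preserving bijection between the following two subsets of $\{1,\dots,M\}^n$:
$$\{b:Xb=s,\ \overline{b+w}=\bar b\}\qquad\text{and}\qquad\{b:Xb=s',\ \overline{b-w}=\bar b\}.$$
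Their contributions cancel.

Each of the events $\overline{b\pm w}\ne\bar b$ has probability at most $n\|w\|_1/M$ and depends only on $b_1,\dots,b_{n'}$. Given these entries, each of $Xb=s$ and $Xb=s'$ has probability at most $M^{-j}$, by the second condition of genericity. The bound follows. □

### 5.2. Statistics of low degree

Fix $\varepsilon\in\{0,1\}$ and a function $g:\mathbb Z\to[0,1]$ supported on $I_\varepsilon$. Set $\rho:=\sum_sg(s)$, and assume that $\rho\,2^n/M\le4n^{5/2}$. Define
$$u(z):=g(b\cdot z),\qquad v(z):=\frac\rho W\,\mathbf 1_{b\cdot z\in I_\varepsilon}.$$
We compare two random collections of points of $\Omega$.

- The set $\Pi$ never contains both $z$ and $-z$. It satisfies $\Pr(z^1,\dots,z^j\in\Pi\mid b)=\prod_iu(z^i)$ whenever $z^1,\dots,z^j$ are linearly independent.
- The multiset $\Pi'$ is, given $b$, a Poisson process with intensity $v$. If $\sigma(b)$ has parity $\varepsilon$, it consists of a Poisson number, with mean $\rho\,\omega(b)$, of independent samples from $\mu$.

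A *statistic* is a function of a finite list of points that has the form
$$Q=\sum_{j=0}^{2k}\ \sum_{(z^1,\dots,z^j)}q_j(\bar b;z^1,\dots,z^j),\qquad|q_j|\le n^{8k}.$$
The inner sum runs over the ordered $j$-tuples taken from distinct positions of the list.

**Proposition 5.3.** *Let $Q$ be a nonnegative statistic and $\mathcal A$ a set of cells. Let $\mathcal E$ be the event that $\bar b\in\mathcal A$ and $\sigma(b)$ has parity $\varepsilon$. Then*
$$\Pr(\mathcal E,\ Q(\Pi)\ge1)\le\mathbb E[Q(\Pi')\mathbf 1_{\mathcal E}]+e^{-cn}\qquad\text{and}\qquad\mathbb E\,Q(\Pi')^2\le e^{o(n)}.$$

*Proof.* Write $u(X):=\prod_iu(z^i)$ and $v(X):=\prod_iv(z^i)$. Let $1\le j\le4k$. For $X\in\Omega^j$ of rank $j$,
$$\mathbb Eu(X),\ \mathbb Ev(X)\le(\rho/M)^j\le e^{o(n)}2^{-nj}.\tag{5.4}$$
There are at most $2^j2^{nr}2^{r(j-r)}$ matrices of rank $r<j$. Each satisfies $\mathbb Ev(X)\le(\rho/M)^r(\rho/W)^{j-r}$, and $\rho/W\le4n^{5/2}2^{-(1-\eta)n}$. Therefore
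$$\sum_{X\in\Omega^j,\ \operatorname{rank}X<j}\mathbb Ev(X)\le e^{o(n)}2^{-n/2}.\tag{5.5}$$
The $j$th factorial moment of $|\Pi'|$ is $\sum_X\mathbb Ev(X)$, which is at most $e^{o(n)}$ by (5.4) and (5.5). As $Q(\Pi')\le e^{o(n)}(1+|\Pi'|)^{2k}$, the second assertion follows.

Let $Q^\circ$ be the part of $Q$ coming from linearly independent tuples, the empty tuple included. We prove the first assertion in three steps.

*Step 1.* By (5.5), $\mathbb E|Q(\Pi')-Q^\circ(\Pi')|\le e^{-cn}$.

*Step 2.* We claim that $|\mathbb E[(Q^\circ(\Pi)-Q^\circ(\Pi'))\mathbf 1_{\mathcal E}]|\le e^{-cn}$.

The terms with $j=0$ cancel. For $j\ge1$, both $u(X)$ and $v(X)$ vanish unless $\sigma(b)$ has parity $\varepsilon$. So $\mathbf 1_{\mathcal E}$ may be replaced by $\mathbf 1_{\bar b\in\mathcal A}$, a function of the cell. The non-generic matrices of rank $j$ contribute at most $e^{o(n)}2^{-n/2}$, by (5.4) and Lemma 5.1(i). For generic $X$, write
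$$u(X)-v(X)=\sum_{s,s'\in I_\varepsilon^j}W^{-j}\prod_ig(s_i)\,\big(\mathbf 1_{Xb=s}-\mathbf 1_{Xb=s'}\big).$$
By Lemma 5.2, $X$ contributes at most $e^{o(n)}2^{-\eta n}(\rho/M)^j$. Summing over $X$ and $j$ proves the claim.

*Step 3.* Let $\mathcal D$ be the event that $\Pi$ contains a linearly dependent set of at most $2k$ points. Outside $\mathcal D$ we have $Q(\Pi)=Q^\circ(\Pi)$.

Let $H$ count the linearly independent tuples from $\Pi$, of length at most $4k$, whose span contains a further point of $\Pi$. This further point is not the negative of a member of the tuple. Hence (5.4) and Lemma 5.1(ii) give $\mathbb EH\le e^{o(n)}(3/4)^n$.

Suppose that $\mathcal D$ occurs, and fix a dependent set of at most $2k$ points. Take any independent tuple from $\Pi$ of length at most $2k$. Extend it by points of the dependent set to a basis of their joint span. Some point of the dependent set is left out, so the extended tuple is counted by $H$. Each tuple counted by $H$ arises in this way from at most $2k+1$ initial segments. Therefore
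$$\mathbf 1_{\mathcal D}\le H,\qquad|Q^\circ(\Pi)|\,\mathbf 1_{\mathcal D}\le(2k+1)n^{8k}H.$$
Since $Q\ge0$, Markov's inequality now gives
$$\Pr(\mathcal E,\ Q(\Pi)\ge1)\le\Pr(\mathcal D)+\mathbb E[Q^\circ(\Pi)\mathbf 1_{\mathcal E\setminus\mathcal D}]\le\mathbb E[Q^\circ(\Pi)\mathbf 1_{\mathcal E}]+e^{-cn}.$$
Steps 1 and 2 complete the proof. □

## 6. The Face of a Random Sequence

We now choose $\Pi$. If there are many roots we keep only some of them, and if there are few we add nearly optimal partitions. Set
$$h:=\frac{2^n}{M\sqrt n},\qquad T:=\Big\lceil\frac{n^{3/2}}h\Big\rceil,\qquad\vartheta:=\min\Big\{1,\frac{4n^2}h\Big\}.$$
Then $T\le W$, and at least one of $T,\vartheta$ equals 1.

Fix $\varepsilon\in\{0,1\}$. If $\sigma(b)$ does not have parity $\varepsilon$, let $\Pi:=\emptyset$. Otherwise, represent each cut with $|b\cdot z|<2T$ by a vector with $b\cdot z\ge0$, tossing a fair coin when $b\cdot z=0$. Put this vector into $\Pi$ with probability $\vartheta$. All choices are made independently.

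This is an instance of Section 5.2, with $\rho=\vartheta T$ if $\varepsilon=1$ and $\rho=\vartheta(T-\frac12)$ if $\varepsilon=0$. Indeed, $\frac12n^{3/2}\le\rho h\le4n^2$.

For regular $b$ we have $0.79h\le\nu(b)\le1.6h$. Hence
$$\begin{gathered}\tfrac13n^{3/2}\le\rho\,\nu(b)\le6.4\,n^2,\\ \vartheta<1\ \Rightarrow\ \rho\,\nu(b)>N+3m,\qquad T>1\ \Rightarrow\ \rho\,\nu(b)<N-3m.\end{gathered}\tag{6.1}$$

**Proposition 6.2.** *Outside an event of probability $O(n^{-8})$, the following hold whenever $b$ is regular and $\sigma(b)$ has parity $\varepsilon$.*

(i) *If $\rho\,\nu(b)\ge N+3m$, then no nonzero $f\in U_\varepsilon$ vanishes on $\Pi$.*

(ii) *If $\rho\,\nu(b)\le N-3m$, then $\Pi\neq\emptyset$, and every function on $\Pi$ is the restriction of a member of $U_0$.*

*Proof.* Let $T_k$ be the Chebyshev polynomial of degree $k$, and set
$$P(t):=T_k\Big(\frac{\Lambda+\tau-2t}{\Lambda-\tau}\Big)\Big/\,T_k\Big(\frac{\Lambda+\tau}{\Lambda-\tau}\Big).$$
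Then $P(0)=1$ and $|P|\le1$ on $[0,\Lambda]$. On $[\tau,\Lambda]$ we have
$$|P|\le2e^{-k\sqrt{\tau/\Lambda}}\le2\exp(-cn^{0.02}).$$
All zeros of $P$ exceed 1, so the absolute values of the coefficients of $P^2$ sum to at most $4^k$.

For a list of $r$ points, form $G$ and $\Gamma$ as in Section 4, and define
$$Q_1:=\operatorname{tr}P(G)^2\quad(U=U_\varepsilon),\qquad Q_2:=\operatorname{tr}P(\Gamma)^2+P(r)^2\quad(U=U_0).$$
Both are nonnegative statistics. To see this, note that for $1\le l\le2k$,
$$\operatorname{tr}G^l=\operatorname{tr}\Gamma^l=\sum_{i_1,\dots,i_l}\langle y_{i_1},y_{i_2}\rangle\cdots\langle y_{i_l},y_{i_1}\rangle.$$
Each term has absolute value at most $n^{4k}$. Group the terms according to their distinct indices, listed in order of first appearance. Each group has at most $(2k)^{2k}$ terms. The powers of $r$ are treated in the same way.

If the conclusion of (i) fails, then $G$ is singular and $Q_1(\Pi)\ge1$. If the conclusion of (ii) fails, then $r=0$ or $\Gamma$ is singular, and $Q_2(\Pi)\ge1$.

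Treat the two cases separately, writing $Q$ for the relevant statistic. Let $\mathcal A$ be the set of cells that contain a regular sequence satisfying the hypothesis of the case. By Proposition 5.3, it suffices to show that $\mathbb E[Q(\Pi')\mathbf 1_{\mathcal E}]=O(n^{-8})$.

Two regular sequences in the same cell have norms in the ratio $1+O(1/n)$. Let $b$ be regular and in $\mathcal E$. By (6.1) and Proposition 3.4(i), the mean $\rho\,\omega(b)$ of $|\Pi'|$ lies in $[N+2m,\,7n^2]$ in case (i), and in $[\frac14n^{3/2},\,N-2m]$ in case (ii).

Let $\mathcal B$ be the part of $\mathcal E$ on which $b$ is not regular, or $|\Pi'|>10n^2$, or $\lambda_{\max}(G)>\Lambda$ for the list $\Pi'$. By Lemmas 3.3 and 4.1 and the Poisson tail bound, $\Pr(\mathcal B)\le e^{-cn}$. The Cauchy–Schwarz inequality and the second assertion of Proposition 5.3 give $\mathbb E[Q(\Pi')\mathbf 1_{\mathcal B}]\le e^{-cn}$.

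On $\mathcal E\setminus\mathcal B$ we have $Q(\Pi')\le10n^2+1$. For regular $b$ in $\mathcal E$, the Poisson tail bound shows that, except with probability $\exp(-cn^{0.8})$, we have $|\Pi'|\ge N+m$ in case (i) and $\tau\le|\Pi'|\le N-m$ in case (ii). Proposition 4.2 or 4.3 then applies.

So, outside $\mathcal B$ and a further event of probability $2n^{-10}$, every number at which $P$ is evaluated in $Q(\Pi')$ lies in $[\tau,\Lambda]$. In that case $Q(\Pi')\le Cn^2\exp(-cn^{0.02})$. Altogether, $\mathbb E[Q(\Pi')\mathbf 1_{\mathcal E}]=O(n^{-8})$. □

*Proof of Theorem 1.3.* Suppose first that $M>2^{3n}$. With probability at least $1-2^{1-n}$, the $2^n$ numbers $b\cdot z$ are distinct and $b_1>2^n$. Then $R(b)=1$ and (1.4) fails, so all three assertions hold.

Now let $M\le2^{3n}$, and fix the parity $\varepsilon$. The event $|\rho\,\nu(b)-N|<3m$ confines $\|b\|^2$ to an interval whose endpoints have ratio $1+O(n^{-0.6})$. Since $\|b\|^2/M^2\le n$, it confines $\|b\|^2/M^2$ to an interval of length $O(n^{0.4})$. This variable is a sum of $n$ independent bounded terms, whose variance is bounded below because $M\ge2$. By the Berry–Esseen theorem, the event has probability $O(n^{-1/10})$.

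We may therefore assume that $b$ is regular, that $\sigma(b)$ has parity $\varepsilon$, that the conclusions of Proposition 6.2 hold, and that one of the following two cases occurs.

*Case 1: $\rho\,\nu(b)\ge N+3m$.* By (6.1), $T=1$. So $\Pi$ is a nonempty set of solutions of $b\cdot z=\varepsilon$, and hence $\gamma(b)=\varepsilon$. Proposition 6.2(i) and Lemma 2.1 give $\dim F(b)=\dim U_\varepsilon-1$. In particular $R(b)\ge\dim U_\varepsilon$, which proves (i).

The face is a facet iff $\varepsilon=1$. In that case $\gamma(b)=1$ and $\nu(b)\ge\rho\,\nu(b)>N$. This proves (ii) and (iii).

*Case 2: $\rho\,\nu(b)\le N-3m$.* By (6.1), $\vartheta=1$. So $\Pi$ represents all cuts with $|b\cdot z|<2T$. As it is nonempty, it represents all the roots. Proposition 6.2(ii) and Lemma 2.1 give
$$\dim F(b)=R(b)-1\qquad\text{and}\qquad R(b)\le\dim U_0=N-n+1.$$
Thus $F(b)$ is a simplex and is not a facet. If $\varepsilon=1$, then $\rho=T\ge1$, so $\nu(b)<N$ and (1.4) fails. Again all three assertions hold. □

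*Proof of Corollary 1.5.* The right-hand side of (1.4) equals $M^*\sqrt{n/3}\,(1+O(1/n))$. If $M\le M^*/2$, then (1.4) always holds, and $\sigma(b)$ is odd with probability $\frac12+O(3^{-n})$.

Let $M>M^*/2$. Given $b_2,\dots,b_n$, condition (1.4) restricts $b_1$ to an interval. Hence the probability that (1.4) holds and $\sigma(b)$ is odd is half the probability of (1.4), up to $O(1/M)$.

The variable $b_1^2/M^2$ has mean $\frac13+O(1/M)$ and variance $\frac4{45}+O(1/M)$. By the central limit theorem,
$$\sqrt{5n}\,\Big(\frac{\|b\|}{M\sqrt{n/3}}-1\Big)$$
is asymptotically standard normal. So the probability of (1.4) tends to $\Phi(-\sqrt5\,t)$. Now apply Theorem 1.3(ii). □

*Proof of Corollary 1.6.* Take $M:=\lfloor2^nn^{-5/2}\rfloor$, so that (1.4) always holds. By Theorem 1.3, $(\frac12-o(1))M^n$ positive sequences have gap 1 and define facets. A facet determines the products $b_ib_j$ up to a common factor. It therefore determines a positive sequence $b$ up to scaling, and the condition $\gamma(b)=1$ fixes the scale. This gives the lower bound.

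For the upper bound, let $b\in\mathbb Z^n$ define a facet. We first check that its roots span $\mathbb R^n$. Suppose that $a\cdot z=0$ for all roots, with $a_1\ne0$ say. Then $(a\cdot z)z_2$ and $(a\cdot z)z_3$ are linearly independent members of $\mathcal P_0$ vanishing on the face, which is impossible for a facet. In particular $\gamma(b)>0$.

Represent the roots by vectors with $b\cdot z=\gamma(b)$. Any $n$ linearly independent ones determine $b/\gamma(b)$, and hence the facet. There are $N$ roots whose matrices $zz^T$ are linearly independent, and an $i$-dimensional subspace contains at most $\binom{i+1}2$ of them. So the number of ordered bases of $\mathbb R^n$ formed by roots is at least
$$\prod_{i=0}^{n-2}\Big(N-\binom{i+1}2\Big)=\prod_{i=0}^{n-2}\frac{(n-1-i)(n+i)}2\ge(n-1)!\,\Big(\frac n2\Big)^{n-1}.$$
As there are $2^{n^2}$ ordered $n$-tuples of sign vectors, the upper bound follows. □

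We end with a question. Our proof gives no information on the sequences with odd sum and $|\nu(b)-N|<3m$, which form a vanishing proportion of every box. Does a random sequence, conditioned to have gap 1 and exactly $N$ roots, still define a facet with high probability when $M\sim M^*$? For $N$ independent uniform cuts, affine independence holds with high probability by [11].

## References

1. R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, *C. R. Math. Acad. Sci. Paris*, **349** (2011), 195–200; arXiv:1012.0294.
2. Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edn, Springer, New York, 2010.
3. C. Borgs, J. Chayes, S. Mertens and C. Nair, Proof of the local REM conjecture for number partitioning I: constant energy scales, *Random Struct. Algorithms*, **34** (2009), 217–240.
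4. C. Borgs, J. Chayes and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Struct. Algorithms*, **19** (2001), 247–288.
5. M. Deza and M. Laurent, Facets for the cut cone I, *Math. Programm.*, **56** (1992), 121–160.
6. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin, 1997.
7. O. N. Feldheim and S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, *Geom. Funct. Anal.*, **20** (2010), 88–123.
8. L. Galli, K. Kaparis and A. N. Letchford, Complexity results for the gap inequalities for the max-cut problem, *Oper. Res. Lett.*, **40** (2012), 149–152.
9. V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.* (2015), 12991–13008.
10. M. Laurent and S. Poljak, Gap inequalities for the cut polytope, *Europ. J. Combin.*, **17** (1996), 233–254.
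11. K. Luh, Linear independence of random Boolean tensor powers at the dimension threshold, arXiv:2609.23858, 2026.
12. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
13. A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A*, **47** (1988), 124–133.
14. M. Rudelson and R. Vershynin, Smallest singular value of a random rectangular matrix, *Comm. Pure Appl. Math.*, **62** (2009), 1707–1739.
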